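# Minimum Hitting Set of Sliding Interval Bundles: Railway Maintenance and the Sum-Difference Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**
Scheduling maintenance jobs on a railway corridor so that few trains are cancelled is a minimum hitting set of bundles problem. We determine its approximability for periodic timetables in which $d\ge2$ services share one headway and run at distinct, fixed, rational speeds. The length of the corridor is part of the input. If each job can be shifted by at most $w$ headways, the best ratio achievable in polynomial time is $w^{1/\sigma+o(1)}$, unless P = NP. Here $\sigma$ is the Katz–Tao sum-difference exponent of the speeds. Hence, if P ≠ NP, the arithmetic Kakeya conjecture holds exactly when no exponent below one is achievable for all timetables. For two services, which includes bidirectional traffic, the threshold is $\Theta(\sqrt w)$. For two services and unrestricted $w$, the ratio $2^{(\log N)^{1-\varepsilon}}$ on instances of size $N$ is out of reach unless NP has quasi-polynomial-time algorithms. All lower bounds use the Unique Games Theorem, proved in a 2026 preprint.

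**Keywords** Hitting set · Maintenance scheduling · Hardness of approximation · Arithmetic Kakeya conjecture

## 1 Introduction

An instance of the MINIMUM HITTING SET OF BUNDLES PROBLEM (MHSB) of Angel et al. [1] consists of a ground set $\Omega$ and a family $\mathcal F$. Each $F\in\mathcal F$ is a collection of subsets of $\Omega$, called bundles. We look for a smallest $S\subseteq\Omega$ that contains a bundle of every $F\in\mathcal F$. Gottschau and Leichter [5] studied bundles that are intervals in one ordered set, or pairs of intervals in two ordered sets. The second class comes from railway maintenance with traffic in both directions [4]. There the elements are trains, the sets are jobs, and a bundle lists the trains that a job cancels at one of its start times.

We study this application for any fixed number of services. A *timetable* is a tuple $\rho=(\rho_1,\dots,\rho_d)$ of distinct nonzero integers, with $d\ge2$. Service $c$ has a train $(c,i)$ for every $i\in\mathbb Z$, and this train passes location $y$ at time
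$$i+\varphi_c+\rho_cy .$$
Thus $1/\rho_c$ is the signed speed of service $c$, and the unit of time is the headway. Rational speeds reduce to this case by rescaling the corridor. The phases $\varphi_c$ are part of the input.

A *job* has a section $[x,x']$ of the corridor, a processing time $p$, and an interval of admissible start times. The length of this interval is its *slack*. If the job starts at time $s$, it cancels every train that is in $[x,x']$ at some time in $[s,s+p]$. We write MHSIB$(\rho)$ for the problem of choosing start times so that as few trains as possible are cancelled. The bidirectional problem of [4] corresponds to $\rho=(1,-1)$.

Each bundle is a $d$-dimensional interval, and its $d$ parts slide together as the start time changes. We show how much this rigid structure helps an approximation algorithm.

### 1.1 Related Work

With a single service, the problem is busy time minimization with unlimited capacity and can be solved in polynomial time [11]. Eskandarzadeh et al. [4] proved that bidirectional traffic makes it NP-hard. Gottschau and Leichter [5] proved NP-hardness for 2-dimensional interval bundles with $F_{\max}=2$, where $F_{\max}$ is the largest number of bundles in a set. They also gave exact and approximation algorithms for subclasses with $F_{\max}=2$.

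In general, the $F_{\max}$-approximation of [1] applies. A job with slack at most $w$ has $O(w)$ bundles, so it gives the ratio $O(w)$. If bundles may be arbitrary pairs, MHSB contains Min-Rep, which is hard to approximate within almost polynomial factors [15]. Those instances do not arise from timetables, where the bundles of a job are translates of one another.

Sum-difference exponents were developed by Katz and Tao [9, 10] as a route to the Kakeya conjecture. Green and Ruzsa [7] proved the equivalence of several forms of the resulting *arithmetic Kakeya conjecture*. Lemma 1 below adapts their arguments.

Our reductions start from Khot's Unique Games Conjecture [12], recently proved by OpenAI [19], in the form due to Khot and Regev [14]. The first dictatorship test follows the treatment of strict constraints by Kumar et al. [16], and the second follows Khot et al. [13]. Both are analyzed with Mossel's Gaussian bounds [18]. To place the tests on a corridor we use the transference principle of Green and Tao [8], in the form developed in [2, 6, 20].

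### 1.2 Our Results

For $(s,x)\in\mathbb Z^2$ put $\pi_c(s,x)=s-\rho_cx$. With zero phases, this is the train of service $c$ that passes location $x$ at time $s$.

**Definition 1** The *sum-difference exponent* $\sigma=\sigma(\rho)$ is the least real number such that every finite nonempty $G\subset\mathbb Z^2$ satisfies
$$|\{x:(s,x)\in G\}|\le\Big(\max_c|\pi_c(G)|\Big)^{\sigma}.$$

We have $1\le\sigma\le2$, because two projections determine $x$. A rational change of coordinates turns Definition 1 into the definition of Katz and Tao. The arithmetic Kakeya conjecture states that $\inf_\rho\sigma(\rho)=1$.

**The approximation threshold:** Fix a timetable, and let $w\ge1$ bound the slack of all jobs. In Sect. 2 we give an $O(w^{1/\sigma+\varepsilon})$-approximation for every $\varepsilon>0$. For two services the ratio is $O(\sqrt w)$. In Sect. 3 we prove that a ratio of order $w^{1/\sigma}$ is NP-hard to achieve, for every sufficiently large fixed $w$. This holds even if each job takes one time unit at a single location. Known bounds on $\sigma$ give the following values.

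| Timetable | Best exponent of $w$, unless P = NP |
|---|---|
| any two services | $1/2$ |
| three services with $\rho_1,\rho_2,\rho_3$ in arithmetic progression | between $6/11$ and $0.563$, by [9, 17] |
| a suitable larger timetable | more than $0.596$, by [10] |
| supremum over all timetables | $1$ if and only if the arithmetic Kakeya conjecture holds |

In particular, two speeds in the same direction have the same threshold as bidirectional traffic.

**Dependence on the instance size:** Let $N$ be the number of jobs plus the number of trains that some job can cancel. In Sect. 4 we show that two services and unrestricted slack admit no polynomial-time $2^{(\log N)^{1-\varepsilon}}$-approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.

**Remark 1** The timetable $\rho$ is fixed, and implied constants may depend on it and on $\varepsilon$. We write $R=\max_c|\rho_c|$. Running times are polynomial in $N$ and the encoding length of the data. The services run throughout all job windows, and the corridor may be arbitrarily long. The lower bounds rely on the preprint [19]. Without it, they hold under the Unique Games Conjecture.

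**Remark 2** Suppose that the trains $(1,i_1),\dots,(d,i_d)$ all pass location $x$ at time $t$. Consider the job with section $\{x\}$, processing time $1$ and start times $[t-\frac12,\,t+n-\frac32]$. Its inclusion-minimal bundles are
$$\{(1,i_1+m),\dots,(d,i_d+m)\},\qquad 0\le m<n .$$
We call it the *unit job of width $n$* through these trains. Our reductions use only unit jobs and zero phases. In the terminology of [5], their instances are $d$-simple and convex in each dimension.

## 2 Approximating Sliding Interval Bundles

The algorithm moves every job into a sparse periodic set of trains. We first construct these sets.

**Definition 2** A set $A\subseteq\mathbb Z_h$ is a *pattern* if for every $x\in\mathbb Z_h$ there is an $s\in\mathbb Z_h$ with $s-\rho_cx\in A$ for all $c$. Let $\kappa(h)$ be the least size of a pattern in $\mathbb Z_h$.

We will repeatedly use that
$$0\le s,x<h\quad\Longrightarrow\quad s-\rho_cx\in[-Rh,(R+1)h). \tag{1}$$
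This interval contains every residue modulo $h$ exactly $2R+1$ times.

**Lemma 1** *The following statements hold.*

*(i) For every $h$, we have $\kappa(h)\ge h^{1/\sigma}/(2R+1)$.*

*(ii) For every $\varepsilon>0$ there is an integer $b\ge2$ such that, for every power $h$ of $b$, a pattern $A_h$ of size at most $h^{1/\sigma+\varepsilon}$ can be computed in time polynomial in $h$.*

*(iii) If $d=2$, then $\sigma=2$, and one can take $b=4$ and $|A_h|\le2\sqrt h$.*

*Proof* (i) Let $A$ be a pattern. For each $x\in\{0,\dots,h-1\}$ choose a suitable $s_x\in\{0,\dots,h-1\}$. By (1), each projection of $\{(s_x,x)\}$ has at most $(2R+1)|A|$ elements. Now apply Definition 1.

(ii) Choose $0<\sigma'<\sigma$ with $1/\sigma'<1/\sigma+\varepsilon$. There is a finite $G$ with $n$ distinct $x$-coordinates and projections of size at most $m$, where $n>m^{\sigma'}$. For large $k$, take a prime $b\in[n^k,2n^k]$ and a uniformly random homomorphism $\lambda:\mathbb Z^k\to\mathbb Z_b$.

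The $n^k$ vectors of $x$-coordinates of $G^k$ are distinct modulo $b$. The expected number of pairs of them that $\lambda$ identifies is therefore less than $n^k/2$. So for some $\lambda$ their image $D$ has at least $b/4$ elements. With positive probability, $O(\log b)$ random translates $D+y$ cover $\mathbb Z_b$. The union of the sets $\lambda(\pi_c(G)^k)-\rho_cy$, over all $c$ and these $y$, is a pattern. Thus $\kappa(b)=O(b^{1/\sigma'}\log b)$. Fix $k$ so large that $(2R+1)\kappa(b)\le b^{1/\sigma+\varepsilon}$.

Let $\tilde A$ be the set of integers in $[-Rb,(R+1)b)$ whose residues lie in a smallest pattern modulo $b$. For $h=b^j$, let $A_h$ consist of the residues of all sums $\sum_{i<j}a_ib^i$ with $a_i\in\tilde A$. Given $x$, choose $s$ digit by digit. By (1), this shows that $A_h$ is a pattern.

(iii) For $h=4^j$, let $A_h$ consist of $0,\dots,2^j-1$ and the multiples of $2^j$. Every residue is a difference of two elements of $A_h$, so $A_h$ is a pattern. Together with (i), this gives $\sigma=2$. □

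**Theorem 1** *For every timetable $\rho$ and every $\varepsilon>0$,* MHSIB$(\rho)$ *with slack at most $w$ has a polynomial-time $O(w^{1/\sigma+\varepsilon})$-approximation. If $d=2$, it has a polynomial-time $O(\sqrt w)$-approximation.*

*Proof* A short job may be able to avoid some services altogether. We use a linear program to decide which services each job should meet. We then fit the job into a pattern of the right scale.

Let $F_j$ be the set of bundles of job $j$. Minimize $\sum_e y_e$ over nonnegative $y$ and $z$, subject to
$$\sum_{U\in F_j}z_{j,U}=1,\qquad y_e\ge\sum_{U\in F_j:\,e\in U}z_{j,U}$$
for all jobs $j$ and trains $e$. The optimum is at most OPT.

The *support* of a bundle is the set of services it meets. For each job $j$, choose a support $J_j$ whose bundles have total $z$-weight at least $2^{-d}$, and a start time $s_j$ with this support. All admissible start times in $s_j+\mathbb Z$ have the same support, and we use only these. Let $n_j\le w+1$ be their number. If $J_j$ is empty, the job costs nothing, and we discard it.

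Let the job have section $[x,x']$ and processing time $p$, and put $\lambda_j=p+x'-x$. In each service it cancels the integers of an interval whose length lies between $\lambda_j$ and $R\lambda_j$. Let $q_j$ be the least power of two with $q_j\ge\max(1,\lambda_j)$. Let $h_j$ be the largest power of $b$ with $h_j\le\max(1,n_j/q_j)$, where $b$ comes from Lemma 1.

Let $I_{j,c}$ be the interval of trains of service $c$ that job $j$ can cancel. A bundle with support $J_j$ contains at least $q_j/4$ trains of each service in $J_j$. Hence
$$|I_{j,c}|=O(h_jq_j),\qquad y(I_{j,c})\ge2^{-d-2}q_j\qquad(c\in J_j). \tag{2}$$

We now schedule the job. Write $h=h_j$, $q=q_j$ and $\xi=\lfloor x/q\rfloor$. Choose $t\in\mathbb Z_h$ with $t-\rho_c\xi\in A_h$ for all $c$. Then choose an admissible $s\in s_j+\mathbb Z$ with $\lfloor s/q\rfloor\equiv t\pmod h$. This is possible because $h=1$ or $n_j\ge hq$. Every cancelled train $(c,i)$ satisfies
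$$\operatorname{dist}\big(i+\varphi_c,\ q(A_h+h\mathbb Z)\big)\le(2R+2)q. \tag{3}$$
By (2), only $O(|A_h|q)$ trains of $I_{j,c}$ satisfy (3). This is $O(|A_h|)\cdot y(I_{j,c})$.

Fix a service $c$ and a pair $(h,q)$, and consider the jobs with these parameters and $c\in J_j$. Choose a minimal subfamily of their intervals $I_{j,c}$ with the same union. It covers every train at most twice. Condition (3) is the same for all these jobs, so together they cancel $O(|A_h|)\cdot\mathrm{OPT}$ trains of service $c$.

For $h=1$ the same argument treats all values of $q$ at once, since then $|I_{j,c}|=O(y(I_{j,c}))$. For $h>1$ we have $q\le(w+1)/h$. The ratio is therefore
$$O\Big(\sum_{h=b^k\le w+1}|A_h|\Big(1+\log\frac{w+1}{h}\Big)\Big).$$
Lemma 1 bounds this by $O(w^{1/\sigma+\varepsilon})$, and by $O(\sqrt w)$ if $d=2$. □

## 3 Hardness of d-Dimensional Sliding Interval Bundles

The algorithm of Sect. 2 makes little use of the instance. We now show that looking more closely cannot improve the exponent.

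**Theorem 2** *For every timetable $\rho$ there is a constant $c_0>0$ such that, for every sufficiently large integer $w$, it is NP-hard to approximate* MHSIB$(\rho)$ *within $c_0w^{1/\sigma}$. This holds even if all jobs are unit jobs of width $w$.*

The proof has two parts. First we prove hardness when blocks of trains can be linked arbitrarily. On a corridor this is not possible, because the blocks of two services at a job determine the blocks of all others. The second part removes this obstacle.

We start with the results that we use. A *unique game* is a bipartite multigraph on $V_1\dot\cup V_0$ with a permutation $\pi_e$ of $[K]$ on each edge. A labeling $\ell$ satisfies $e=(u,z)$ if $\ell(u)=\pi_e(\ell(z))$.

**Theorem 3** (OpenAI [19], Khot and Regev [14]) *For every $\zeta>0$ there is a $K$ such that it is NP-hard to distinguish the following cases, for unique games in which all vertices of $V_1$ have the same degree.*

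*Yes: For some labeling, all edges at a $(1-\zeta)$-fraction of the vertices of $V_1$ are satisfied.*

*No: No labeling satisfies more than a $\zeta$-fraction of the edges.*

In the yes case we call these vertices *good*. A *random center* is the endpoint in $V_0$ of a uniformly random edge. For a word $a\in\Sigma^K$, define $a^e$ by $a^e_{\pi_e(i)}=a_i$.

Let $f:\Sigma^K\to[0,1]$ have Efron–Stein decomposition $\sum_Tf_T$ under the uniform measure. The degree-$D$ influence of coordinate $i$ is $\sum_{T\ni i,\,|T|\le D}\|f_T\|_2^2$. These influences are convex in $f$, are at most $1$, and sum to at most $D$. We call $f$ *$(\tau,D)$-flat* if all of them are at most $\tau$.

**Theorem 4** (Mossel [18]) *Let $\Sigma$ be finite, and let $\mu$ be a distribution on $\Sigma^d$ with uniform marginals. Suppose that any two complementary groups of components have maximal correlation less than one. Draw words $a^1,\dots,a^d\in\Sigma^K$ by sampling each coordinate independently from $\mu$. For every $\eta>0$ there are $\tau,D,\delta_0>0$, independent of $K$, such that all $(\tau,D)$-flat functions $f_1,\dots,f_d:\Sigma^K\to[0,1]$ satisfy the following.*

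*(i) If $\mathbb Ef_c\ge\eta$ for all $c$, then $\mathbb E\prod_cf_c(a^c)\ge\delta_0$.*

*(ii) If $d=2$ and the maximal correlation is at most $1/2$, then $\mathbb Ef_1(a^1)f_2(a^2)\le(\mathbb Ef_1\,\mathbb Ef_2)^{2/3}+\eta$.*

In (ii), the Gaussian bound of [18] is estimated by Gaussian hypercontractivity. The next lemma is the usual decoding step.

**Lemma 2** *Let functions $f_{u,k}:\Sigma^K\to[0,1]$ be given for $u\in V_1$ and $k\in[m]$. For $z\in V_0$, let $f_{z,k}(a)$ be the average of $f_{u,k}(a^e)$ over the edges $e=(u,z)$. In the no case, the probability that a random center $z$ has some $f_{z,k}$ that is not $(\tau,D)$-flat is at most $4mD\zeta/\tau^2$.*

*Proof* Label each such center $z$ by a coordinate $i$ of influence greater than $\tau$ for some $f_{z,k}$. By convexity, for at least a $\tau/2$-fraction of the edges $e=(u,z)$, the coordinate $\pi_e(i)$ has influence at least $\tau/2$ for $f_{u,k}$. At each $u$, at most $2mD/\tau$ coordinates have such an influence for some $k$. Label $u$ by a random one of them. An edge at $z$ is then satisfied with probability at least $\tau^2/(4mD)$ on average. □

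**Definition 3** A *shift system* over $\mathbb Z_w$ consists of a finite set $V$ and a probability distribution on constraints $(v_1,\dots,v_d;x)\in V^d\times\mathbb Z_w$. An *assignment* gives a set $X_c(v)\subseteq\mathbb Z_w$ for each $c\in[d]$ and $v\in V$. Its *cost* is $\mathbb E_{v}\sum_c|X_c(v)|$, with $v$ uniform. It *covers* a constraint if some $s\in\mathbb Z_w$ satisfies $s-\rho_cx\in X_c(v_c)$ for all $c$.

**Lemma 3** *For every $w\ge2$ there is a $\delta>0$ such that it is NP-hard to distinguish the following cases for shift systems over $\mathbb Z_w$.*

*Yes: Some assignment of cost at most $3d$ covers every constraint in the support.*

*No: Every assignment that leaves constraints of probability at most $\delta$ uncovered has cost at least $\kappa(w)/4$.*

*Proof* Let $\Sigma=\mathbb Z_w\times[w]$. We call $y$ the *value* of the symbol $(y,k)$, and we call the symbol *wild* if $k=1$. For $x\in\mathbb Z_w$, define a distribution $\mu_x$ on $\Sigma^d$ as follows. Draw $s\in\mathbb Z_w$ and $k_1,\dots,k_d\in[w]$ uniformly and independently. Component $c$ is $(s-\rho_cx,k_c)$ if $k_c\ne1$, and a fresh uniformly random wild symbol otherwise.

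The marginals of $\mu_x$ are uniform. For two complementary groups of components, an all-wild tuple on one side occurs together with every possible tuple on the other. The bipartite support graph is thus connected, so the maximal correlation is less than one. Take $\tau,D,\delta_0$ from Theorem 4 for $\eta=2^{-w-1}$, valid for all $x$, and put $\delta=\delta_0/(4w)$.

Given a unique game with a sufficiently small $\zeta\le1/w$, let $V=V_1\times\Sigma^K$. To draw a constraint, choose a random center $z$, independent uniform edges $e_c=(u_c,z)$ for $c\in[d]$, and a uniform $x\in\mathbb Z_w$. Draw words $a^1,\dots,a^d$ from $\mu_x^K$, and put $v_c=(u_c,(a^c)^{e_c})$. Each $v_c$ is uniform in $V$, and the system has polynomial size.

In the yes case, let $X_c(u,a)$ consist of the value of $a_{\ell(u)}$ if $u$ is good and this symbol is not wild. Otherwise let $X_c(u,a)=\mathbb Z_w$. The cost is at most $d(1+1+\zeta w)\le3d$. Every constraint is covered by the element $s$ that was drawn for coordinate $\ell(z)$.

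In the no case, suppose that an assignment of cost less than $\kappa(w)/4$ leaves probability at most $\delta$ uncovered. For $A\subseteq\mathbb Z_w$, let $f_{u,(c,A)}(a)$ indicate that $X_c(u,a)=A$. Let $m_c(z)$ be the expectation of $|X_c(v_c)|$ given the center $z$. With probability at least $1/2$, the center satisfies $\sum_cm_c(z)<\kappa(w)/2$.

Fix such a center. By Markov's inequality, there are sets $A_c$ with $|A_c|\le2m_c(z)$ and $\mathbb Ef_{z,(c,A_c)}\ge2^{-w-1}$. Their union has fewer than $\kappa(w)$ elements and is not a pattern. Hence there is an $x$ for which no $s$ has $s-\rho_cx\in A_c$ for all $c$.

Suppose the functions $f_{z,(c,A_c)}$ are all flat. Applying Theorem 4(i) to $\mu_x$ shows that a constraint with center $z$ is uncovered with probability at least $\delta_0/w$. Such centers therefore have total probability at most $1/4$. So a random center has a function that is not flat with probability at least $1/4$. This contradicts Lemma 2 for small $\zeta$. □

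We now place a shift system on the corridor. Each vertex will be represented by many blocks of trains, spread out pseudorandomly. A schedule may treat these blocks differently, so we need a way to read off one assignment from all of them.

Let $p>\max(2R,d)$ be a prime. A *test function* on $\mathbb Z_p$ has the form
$$\psi(y)=\mathbb E\Big[\prod_{k=1}^{d-1}a_k(z)\ \Big|\ z_1+\dots+z_{d-1}=y\Big],$$
where $z$ is uniform in $\mathbb Z_p^{d-1}$, and $a_k$ takes values in $[0,1]$ and does not depend on $z_k$. Let $\mathcal D$ be the convex hull of the test functions and their negatives, and put $\|f\|=\max_{\psi\in\mathcal D}\mathbb E f\psi$. This is the cut norm of [2]. We need three standard properties.

(a) The set $\mathcal D$ contains $1$ and is closed under products. To see the latter, write the second variable in a product of two test functions as $z+t$ with $\sum_kt_k=0$, and average over $t$.

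(b) If $g_k:\mathbb Z_p\to[0,1]$ for $k\ne c$, then
$$\Big|\mathbb E_{\alpha,\beta\in\mathbb Z_p}\,f(\alpha-\rho_c\beta)\prod_{k\ne c}g_k(\alpha-\rho_k\beta)\Big|\le\|f\|.$$
Indeed, substitute $\alpha=\sum_{k=1}^d\rho_kz_k$ and $\beta=\sum_{k=1}^dz_k$. Then $\alpha-\rho_k\beta$ does not depend on $z_k$. Fix $z_c$ and rescale the other variables.

(c) By repeated Cauchy–Schwarz, $\|f\|$ is at most the Gowers norm $\|f\|_{U^{d-1}}$.

The next lemma is the dense model theorem of [6, 20], stated for a partition.

**Lemma 4** *For every $m$ and $\varepsilon>0$ there is an $\varepsilon'\in(0,1)$, independent of $p$, with the following property. Let $f_1,\dots,f_m\ge0$ be functions on $\mathbb Z_p$ whose sum $\nu$ satisfies $\|\nu-1\|\le\varepsilon'$. Then there are $g_1,\dots,g_m\ge0$ with $\sum_ig_i=1$ pointwise and $\sum_i\|f_i-g_i\|\le\varepsilon$.*

*Proof* Suppose not. By the minimax theorem there are $\psi_1,\dots,\psi_m\in\mathcal D$ with $\sum_i\mathbb E(f_i-g_i)\psi_i>\varepsilon$ for every admissible $(g_i)$. At each point, put all the mass of $(g_i)$ on an index that maximizes $\psi_i$. This gives
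$$\mathbb E\big[(\nu-1)\max_i\psi_i\big]>\varepsilon .$$
Approximate the maximum on $[-1,1]^m$ within $\varepsilon/6$ by a polynomial, and let $C$ be the sum of the absolute values of its coefficients. Since $\mathbb E\nu\le2$, property (a) bounds the left-hand side by $C\varepsilon'+\varepsilon/2$. This is a contradiction for small $\varepsilon'$. □

Finally, for functions on $\mathbb Z_M$ write
$$\Lambda(g_1,\dots,g_d)=\mathbb E_{\alpha,\beta\in\mathbb Z_M}\prod_cg_c(\alpha-\rho_c\beta).$$
The points $\alpha-\rho_c\beta$ lie in a progression with $2R+1$ terms. The counting form of Szemerédi's theorem therefore gives the following.

**Theorem 5** (Szemerédi, see [21, Chap. 11]) *For every $\eta>0$ there is an $\eta'>0$ such that, for every $M$, each $g:\mathbb Z_M\to[0,1]$ with $\mathbb Eg\ge\eta$ satisfies $\Lambda(g,\dots,g)\ge\eta'$.*

*Proof of Theorem 2* Fix $w$, and take $\delta$ from Lemma 3. Put $\eta=\delta/(3\cdot2^{wd})$, and take $\eta'$ from Theorem 5. Choose $\varepsilon>0$ with $d2^d\varepsilon<\eta'$ and $dw\varepsilon\le1/24$. Take $\varepsilon'$ from Lemma 4 for $m=2^w$. We are given a shift system with $V=\{0,\dots,n-1\}$.

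We begin by assigning vertices to blocks. For a prime $p$ and $y\in\mathbb Z_p$, let $t(y)=\lfloor n\,(y^d\bmod p)/p\rfloor$, and let $\nu_v(y)=n\cdot\mathbf 1[t(y)=v]$. The condition $t(y)=v$ says that $y^d$ lies in an interval of length $p/n+O(1)$. The Fourier coefficients of the indicator of an interval have absolute sum $O(\log p)$.

For $a\ne0$, differencing $ay^d$ in directions $h_1,\dots,h_{d-1}$ leaves a linear function of $y$ with slope $\pm a\,d!\,h_1\cdots h_{d-1}$. Thus $e^{2\pi iay^d/p}$ has $U^{d-1}$-norm at most $(d/p)^{2^{1-d}}$. By (c),
$$\|\nu_v-1\|=O\big(n\,p^{-2^{1-d}}\log p\big).$$
So we can find distinct primes $p_1,\dots,p_d$ of size $n^{O(1)}$ for which this is at most $\varepsilon'$ for all $v$.

Let $M=p_1\cdots p_d$, and identify $\mathbb Z_M$ with $\prod_c\mathbb Z_{p_c}$. Let $t_c$ and $\nu_{c,v}$ be the functions for $p_c$, regarded as functions on $\mathbb Z_M$. Note that $\mathbb E\nu_{c,v}\le2$.

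Next, we construct the instance. Put $W=(2R+1)w$. Every train can be written uniquely as $(c,Wj+y)$ with $y\in[-Rw,(R+1)w)$. We call $j$ its *block* and $y\bmod w$ its *label*.

Consider all $\alpha,\beta\in\{0,\dots,M-1\}$ and all constraints $(v_1,\dots,v_d;x)$ in the support, with $0\le x<w$, such that
$$t_c(\alpha-\rho_c\beta)=v_c\qquad\text{for all }c.$$
For each such choice, create the unit job of width $w$ through the trains that pass location $W\beta+x$ at time $W\alpha$. By (1), its bundle number $s$ contains the train of service $c$ with block $\alpha-\rho_c\beta$ and label $s-\rho_cx$. The instance has polynomial size.

In the yes case, cancel the trains of service $c$ with block $j\in[-RM,(R+1)M)$ and label in $X_c(t_c(j))$. This hits every job. Each residue of $j$ modulo $M$ occurs $2R+1$ times, and each label occurs $2R+1$ times in a block. Each vertex is assigned to at most $2M/n$ residues. Hence
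$$\mathrm{OPT}\le6d(2R+1)^2M. \tag{4}$$

In the no case, let $S$ be a solution. For $j\in\mathbb Z_M$, let $Y_c(j)$ be the set of labels of the trains of service $c$ in $S$ whose block is congruent to $j$. Then $\sum_{c,j}|Y_c(j)|\le|S|$. Put
$$f_{c,v,A}(j)=\nu_{c,v}(j)\cdot\mathbf 1[Y_c(j)=A]\qquad(A\subseteq\mathbb Z_w).$$
For each $c$ and $v$, and each fixed value of the coordinates other than $c$, apply Lemma 4 in coordinate $c$. We obtain functions $g_{c,v,A}:\mathbb Z_M\to[0,1]$ with $\sum_Ag_{c,v,A}=1$.

Consider a constraint $(v_1,\dots,v_d;x)$ in the support and sets $A_1,\dots,A_d$ that do not cover it. Abbreviate $f_c=f_{c,v_c,A_c}$ and $g_c=g_{c,v_c,A_c}$. A nonzero term of $\Lambda(f_1,\dots,f_d)$ would give a job that $S$ does not hit. So $\Lambda(f_1,\dots,f_d)=0$.

Replace $f_c$ by $g_c$ for $c=1,\dots,d$ in turn. In step $c$, fix all coordinates of $\alpha$ and $\beta$ except coordinate $c$. The factors with $k<c$ take values in $[0,1]$. A factor with $k>c$ is bounded by $\nu_{k,v_k}(\alpha-\rho_k\beta)$, which is now a constant. These constants depend on different coordinates, so their product has expectation at most $2^d$. By (b), the step changes $\Lambda$ by at most $2^d\varepsilon$. Therefore
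$$\Lambda(g_1,\dots,g_d)\le d2^d\varepsilon<\eta'.$$
The product $g=\prod_cg_c$ is at most each $g_c$, so $\Lambda(g,\dots,g)<\eta'$ as well. Theorem 5 now gives
$$\mathbb E_j\prod_cg_c(j)<\eta. \tag{5}$$

We define a random assignment. Choose one uniform $j\in\mathbb Z_M$. Then, independently for all $c$ and $v$, put $X_c(v)=A$ with probability $g_{c,v,A}(j)$. By (5), each constraint is uncovered with probability at most $2^{wd}\eta=\delta/3$. Since $\mathbb E_v\nu_{c,v}(j)=1$ for every $j$, the expected cost is at most
$$\sum_c\mathbb E_j|Y_c(j)|+dw\varepsilon\le\frac{|S|}M+\frac1{24}.$$
By Markov's inequality, some outcome leaves probability at most $\delta$ uncovered and has at most three times this cost. Lemma 3 yields $\kappa(w)/4\le3(|S|/M+1/24)$, and so $|S|\ge M\kappa(w)/24$.

Comparing with (4) gives a gap of $\kappa(w)/(144\,d(2R+1)^2)$. Lemma 1(i) completes the proof. □

**Corollary 1** *Assume P ≠ NP. The arithmetic Kakeya conjecture fails if and only if there is an $\varepsilon>0$ such that, for every timetable $\rho$,* MHSIB$(\rho)$ *has a polynomial-time $O(w^{1-\varepsilon})$-approximation.*

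*Proof* If $\inf_\rho\sigma(\rho)>1$, Theorem 1 provides such algorithms. Conversely, such algorithms imply $1/\sigma(\rho)\le1-\varepsilon$ for every $\rho$, by Theorem 2. □

## 4 Hardness of 2-Dimensional Sliding Interval Bundles

For two services, Theorems 1 and 2 match up to a constant factor. In this case any two blocks can be linked directly, which allows us to amplify the gap as the slack grows.

**Theorem 6** *Let $\rho$ be a timetable with $d=2$, and let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$,* MHSIB$(\rho)$ *has no polynomial-time $2^{(\log N)^{1-\varepsilon}}$-approximation, even for unit jobs.*

We use the following form of parallel repetition. The value of a game is the largest probability that a labeling satisfies a random constraint.

**Theorem 7** (Dinur and Steurer [3]) *If a projection game, possibly with weights and parallel edges, has value at most $\gamma$, then its $k$-fold repetition has value at most $(4\gamma)^{k/4}$.*

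*Proof of Theorem 6* We first build a game that has a very small value in the no case. In the yes case, three labels per vertex on average will suffice to satisfy every constraint.

Fix $w$ so large that $\gamma=3w^{-1/3}$ satisfies $(4\gamma)^{1/4}\le1/1152$. Let $\Sigma=\mathbb Z_w^2$, and define $\mu$ on $\Sigma^2$ as follows. Draw the first symbol uniformly. Copy a random one of its two components into a random component of the second symbol, and draw the remaining component uniformly.

For a function $f$ on $\Sigma$ with mean zero, let $\bar f(y)$ be the average of the two conditional expectations of $f$ given that one component equals $y$. As functions on $\Sigma$, these conditional expectations are orthogonal projections onto orthogonal subspaces, so $\|\bar f\|_2^2\le\|f\|_2^2/2$. The correlation of $f$ and $g$ under $\mu$ is $\mathbb E\bar f\bar g$. Hence the maximal correlation of $\mu$ is at most $1/2$.

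Take a unique game with a sufficiently small $\zeta\le1/w$. The new game has vertex set $V=V_1\times\Sigma^K$ on both sides and label set $\mathbb Z_w$. To draw a constraint, choose a random center $z$, two independent edges $e=(u,z)$ and $e'=(u',z)$, words $(a,a')$ from $\mu^K$, and a uniform $\Delta\in\mathbb Z_w$. The constraint joins $(u,a^e)$ to $(u',(a'+\Delta)^{e'})$, where $\Delta$ is added to every component. It requires the second label to equal the first plus $\Delta$. Both endpoints are uniform in $V$.

In the yes case, let $X(u,a)$ consist of the two components of $a_{\ell(u)}$ if $u$ is good, and let $X(u,a)=\mathbb Z_w$ otherwise. These sets have average size at most $3$. They contain a satisfying pair for every constraint.

In the no case, consider labelings $g$ and $g'$ of the two sides. For $y\in\mathbb Z_w$ put
$$f_{u,(1,y)}(a)=\mathbf 1[g(u,a)=y],\qquad f_{u,(2,y)}(a)=\Pr_\Delta[g'(u,a+\Delta)=y+\Delta].$$
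The means of the first functions sum to $1$ over $y$, and each of the second has mean $1/w$. Given the center $z$, a constraint is satisfied with probability
$$\sum_y\mathbb E\,f_{z,(1,y)}(a)\,f_{z,(2,y)}(a').$$
If all these functions are flat, Theorem 4(ii) with $\eta=w^{-4/3}$ and concavity bound the sum by $2w^{-1/3}$. By Lemma 2, the remaining centers have probability at most $w^{-1/3}$ for small $\zeta$. So the game has value at most $\gamma$.

We now place the $k$-fold repetition on the corridor. Put $B=(2w)^k$, and write $\langle y\rangle=\sum_iy_i(2w)^{i-1}$ for a vector $y$ of $k$ digits. Give each element of $V^k$ its own block of $B$ consecutive trains of service 1 and its own block of $2B$ consecutive trains of service 2. Number the positions in each block from $0$.

Consider a repeated constraint from $\mathbf v$ to $\mathbf v'$ with shifts $\boldsymbol\Delta\in\{0,\dots,w-1\}^k$. Create the unit job of width $B$ through position $0$ of the first block of $\mathbf v$ and position $\langle\boldsymbol\Delta\rangle$ of the second block of $\mathbf v'$. These two trains meet because $\rho_1\ne\rho_2$. A common shift of all blocks of service 2 makes all meeting locations nonnegative. The bundles of the job pair position $m$ with position $m+\langle\boldsymbol\Delta\rangle$, for $0\le m<B$.

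In the yes case, cancel position $\langle y\rangle$ of a block of $\mathbf v$ whenever $y_i\bmod w\in X(v_i)$ for all $i$. Use digits $y_i<w$ for service 1 and digits $y_i<2w$ for service 2. This hits every job and cancels at most $2\cdot6^k|V|^k$ trains.

In the no case, let a solution cancel $T|V|^k$ trains. With probability at least $1/2$, both blocks of a random constraint contain at most $4T$ cancelled trains. In each block choose a random cancelled position, and take its lowest $k$ digits in base $2w$, reduced modulo $w$, as the label. In service 2, also subtract a uniformly random vector from $\{0,1\}^k$, which guesses the carries.

This labeling satisfies a random constraint with probability at least $1/(32\,T^2\,2^k)$. Theorem 7 bounds the same probability by $1152^{-k}$. Therefore $T\ge24^k/6$, and the gap is at least $4^k/12$.

If the unique game has size $n$, then the instance is built in time $n^{O(k)}$ and has $N\le n^{O(k)}$. For $k=\lceil(\log n)^{1/\varepsilon}\rceil$ and large $n$, the gap exceeds $2^{(\log N)^{1-\varepsilon}}$. □

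## 5 Conclusion

For periodic timetables with a common headway, the best approximation exponent in terms of the slack is $1/\sigma$, unless P = NP. It is attained, up to an arbitrarily small loss, by fitting jobs into periodic patterns that do not depend on the instance. Finding this exponent for three or more services is therefore the same problem as finding the corresponding sum-difference exponent.

Two gaps remain. For $d\ge3$, our bounds differ by a factor $w^{o(1)}$. The proofs suggest that the exact threshold may be $\Theta(\kappa(w))$, but we have not shown this. In terms of the instance size, Theorem 6 does not rule out a ratio $N^{\varepsilon}$ for every $\varepsilon>0$, and we do not know whether bidirectional traffic admits one.
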